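# Efficient instruments for generalized impulse responses: when a multi-horizon projection is as precise as the VAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized impulse responses can be estimated by iterating a fitted VAR or by a projection at horizon $h$, and the projection is usually regarded as less precise. Dufour and Wang (2024) found that instrumenting it with VAR innovations often improves on least squares. We ask whether instruments can close the gap with the VAR entirely. Under conditional homoskedasticity, the answer depends on a polynomial formed from the first $h$ impulse responses. For the full system, the gap closes if and only if this polynomial has no zero in the open unit disc; otherwise an exact product formula gives the loss. For a single series, nothing is lost while the impulse response is still rising, even with unit roots. For cumulative responses we find the limiting loss at long horizons. When the outcome's spectrum peaks at frequency zero, the best projection has at most twice the variance of the VAR. Finally, the Dufour–Wang instrument is optimal at long horizons exactly when the VAR polynomial is scalar.

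**JEL classification:** C22; C26; C32; C53.

## 1. Introduction

The generalized impulse responses (GIRs) of Dufour and Renault (1998) are the coefficients of the $h$-step forecast of a vector autoregression. Their zero patterns describe Granger causality at horizon $h$. The recursive method estimates them by iterating a fitted VAR. It is precise, but its covariance matrix can be singular. The projection method of Dufour, Pelletier and Renault (2006) avoids this difficulty by applying least squares (LS) to the $h$-step equation, at a cost in variance.

Dufour and Wang (2024) observed that part of this cost is avoidable. Their two-stage estimator instruments the projection with VAR residuals, and in their AR(2) calculations it usually beats LS. They continue to treat the recursive method as more efficient than either projection method. Their finding nevertheless raises a question: **can some instrument make a projection at a single horizon as efficient as the recursive method?** We answer it in four steps.

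First, we give a necessary and sufficient condition (Proposition 4.1). Let $\Psi_k$ be the impulse responses, and let $\nu_h$ count the zeros of $\det(z^{h-1}I+z^{h-2}\Psi_1+\dots+\Psi_{h-1})$ in the open unit disc. The efficiency bound for the system of projections equals the recursive variance if and only if $\nu_h=0$. In general, the ratio of their determinants is an explicit product over these zeros and the autoregressive roots.

Second, the same integer measures how much less the projection equation assumes than the VAR (Proposition 4.3). Leaving aside zeros on the unit circle, the $K$-variate linear processes that share the VAR's $h$-step equation form a family of dimension $K\nu_h$. When $\nu_h=0$, the $h$-step equation implies the VAR.

Third, we treat integrated data. The equivalence with the recursive method survives unit roots of any order (Proposition 5.1). For cumulative responses, the two-stage variance grows linearly in $h$, whereas the bound converges to a limit that we compute (Proposition 5.2). For one series, this limit equals the recursive limit exactly when the spectrum peaks at frequency zero.

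Fourth, we locate the two-stage estimator relative to the bound (Propositions 6.1 and 6.2). In every stable scalar autoregression it becomes optimal as $h\to\infty$, which explains the AR(2) finding. It does not become optimal in any VAR with Granger causality. For ordinary impulse responses, its standard error is always more than half that of LS, and this constant is sharp.

*Relevant literature.* Efficiency bounds for multi-period moment restrictions are due to Hansen (1985). Optimal filtered instruments appear in Hayashi and Sims (1983), Stoica, Söderström and Friedlander (1985), Hansen and Singleton (1996), and West, Wong and Anatolyev (2009). Section 3 specializes that theory, and the new results begin in Section 4.

The closest work is Guo, Wang and Xu (2026). They use extra lags as instruments in local projections, give a redundancy criterion for those lags, and develop inference that is robust to persistence. For an AR(1) they compute the variance with infinitely many instruments and find that it stays bounded in $h$ at a unit root. We cover all GIRs of a general VAR and determine the exact distance from the recursive method.

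Bhansali (1997), Ing (2003) and Somalwar et al. (2026) establish the inefficiency of direct LS in correctly specified models. Montiel Olea and Plagborg-Møller (2021) compare projections with and without lag augmentation in an AR(1). The equivalences between projections and VARs in Plagborg-Møller and Wolf (2021) and Xu (2023) rely on long lag lengths. Lusompa (2023) and Breitung and Brüggemann (2023) gain efficiency by removing estimated future innovations from the outcome. Here the lag order is fixed, the horizon may exceed it, and only the instrument changes.

*Outline.* Section 2 gives the framework and Section 3 the efficient instrument. Section 4 compares projection with recursion, and Section 5 considers integrated data. Section 6 studies the two-stage and LS estimators. Section 7 concludes. Lemmas and proofs are in the appendices.

## 2. Framework

### 2.1. Model and parameter space

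Let $y_t\in\mathbb R^K$, $x_t=(y_t',\dots,y_{t-p+1}')'$ and $n=pK$. We observe $x_0,\dots,x_T$ from
$$y_t=\Phi x_{t-1}+u_t,\qquad \Phi=(\Phi_1,\dots,\Phi_p).$$
The companion form is $x_t=Ax_{t-1}+Ju_t$, where $J=(I_K,0,\dots,0)'$ and $A$ has eigenvalues $\lambda_1,\dots,\lambda_n$. Write $\Phi(z)=I-\sum_j\Phi_jz^j$, $\Psi(z)=\Phi(z)^{-1}=\sum_k\Psi_kz^k$ and $\mathcal F_t=\sigma(u_s:s\le t)$.

**Assumption 2.1.** *The process $u_t$ is strictly stationary and ergodic, with $\mathbb E[u_{t+1}|\mathcal F_t]=0$, $\mathbb E[u_{t+1}u_{t+1}'|\mathcal F_t]=\Sigma\succ0$ and $\mathbb E\|u_t\|^4<\infty$.*

**Assumption 2.2.** *All $|\lambda_i|<1$, and $y_t$ is the stationary solution.*

Both assumptions are maintained, except that Proposition 5.1 drops the second. Put $\Gamma=\mathbb E[x_tx_t']$.

Let $S=(I_m,0)$ select the first $m$ variables. Dufour and Wang take $m=1$, while $m=K$ gives the full system. We consider two targets:

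- The *point target* is $Y_{t,h}=Sy_{t+h}$, with responses $D_j=S\Psi_j$.
- The *cumulative target* is $Y_{t,h}=S(y_{t+1}+\dots+y_{t+h})$, with responses $D_j=S(\Psi_0+\dots+\Psi_j)$.

Iterating the VAR gives
$$Y_{t,h}=B_hx_t+e_{t,h}=X_t\beta_h+e_{t,h},\qquad e_{t,h}=\sum_{k=0}^{h-1}D_{h-1-k}u_{t+1+k},\tag{2.1}$$
where $X_t=x_t'\otimes I_m$ and $\beta_h=\operatorname{vec}B_h$. For the point target, $B_h=SJ'A^h$ collects the GIRs. Equation (2.1) is an algebraic identity: it holds for any value of $\Phi$ if $u_t$ denotes the corresponding residual.

### 2.2. Existing estimation methods

Define the $K\times m$ polynomial
$$R(z)=\Sigma^{1/2}\sum_{k=0}^{h-1}D_{h-1-k}'z^k .$$
For a matrix power series $F(z)=\sum_kF_kz^k$, put
$$F\langle A\rangle=\sum_kA^k\otimes F_k,\qquad \mathcal V(F)=F\langle A\rangle'(\Gamma^{-1}\otimes I)F\langle A\rangle .$$

**Recursive method.** The estimator $\hat\beta_h^{RC}$ evaluates $\beta_h$ at the LS estimate $\hat\Phi$, whose asymptotic variance is $\Gamma^{-1}\otimes\Sigma$. Since $dB_h=\sum_kD_{h-1-k}(d\Phi)A^k$, the delta method gives the asymptotic variance $\Omega_h^{RC}=\mathcal V(R)$.

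**Projection methods.** An *instrument* is a square-integrable $m\times mn$ matrix $Z_t$, given by a fixed measurable function of $(u_t,u_{t-1},\dots)$, for which $Q=\mathbb E[X_t'Z_t]$ is nonsingular. It defines
$$\hat\beta_h(Z)=\Big(\sum_{t=0}^{T-h}Z_t'X_t\Big)^{-1}\sum_{t=0}^{T-h}Z_t'Y_{t,h}.\tag{2.2}$$
Replacing $Z_t$ by $Z_tQ^{-1}$ leaves the estimator unchanged and makes $Q=I$. We then call the instrument *normalized*.

LS uses $Z_t=X_t$. The two-stage method uses an estimate of $Z_t=(u_t',\dots,u_{t-p+1}')\otimes I_m$, and Dufour and Wang show that the estimation step is asymptotically negligible. Overidentified GMM estimators are also asymptotically of the form (2.2).

## 3. Efficient instruments and estimation

### 3.1. Reordered score and efficiency bound

Write $\mathsf M[W]=\mathbb E[W'W]$. Let $\mathcal H_t$ be the linear span of the entries of $x_t$, and let $\mathsf P$ be the entrywise $L^2$ projection onto it. Collecting the terms that multiply each innovation gives
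$$\sum_tZ_t'e_{t,h}=\sum_t\{R(L)Z_t\}'\Sigma^{-1/2}u_{t+1}+O_p(1).$$
The summands on the right are stationary ergodic martingale differences. For a normalized instrument, $\sqrt T(\hat\beta_h(Z)-\beta_h)$ is therefore asymptotically normal with variance
$$\Omega_h(Z)=\mathsf M[R(L)Z_t].\tag{3.1}$$

For $\eta\ge0$, let $\Theta_\eta$ be the $m\times m$ polynomial of degree at most $h-1$ such that
$$\Theta_\eta^*\Theta_\eta=R^*R+\eta I\ \text{ on }|z|=1,\qquad \det\Theta_\eta\ne0\ \text{ on }|z|<1,\qquad \Theta_\eta(0)\succ0 .$$
It exists by Lemma A.2. Put $\Theta=\Theta_0$ and $\Omega_h^\star=\mathcal V(\Theta)$. We call $\eta$ *admissible* if $\eta>0$, or if $\eta=0$ and $R$ has full column rank on the unit circle. For admissible $\eta$, set $Z_t^\eta=\Theta_\eta(L)^{-1}X_t$.

**Proposition 3.1 (Hansen's bound for GIRs).** *Every normalized instrument satisfies*
$$\Omega_h(Z)=\Omega_h^\star+\mathsf M[(I-\mathsf P)\Theta(L)Z_t].\tag{3.2}$$
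*Moreover, $\Omega_h(Z^\eta)\to\Omega_h^\star$ as $\eta\downarrow0$, with equality at $\eta=0$ when that value is admissible. The bound is nonsingular, and $\Omega_h^\star\succeq\Omega_h^{RC}$.*

For an AR(1) with coefficient $a$ fitted with $p=2$, the point-target bound for the first coefficient is $1+a^2(1-a^{2h-2})^2/(1-a^2)$. This agrees with Proposition 2(ii) of Guo, Wang and Xu (2026).

### 3.2. Feasible estimates

As in the two-stage method, the fitted VAR serves to build the instrument. Compute $\hat\Theta_\eta$ from $(\hat\Phi,\hat\Sigma)$, and solve $\hat\Theta_\eta(L)\hat Z_t=X_t$ recursively with $\hat Z_t=0$ for $t<0$. Let $\hat\beta_h^\eta=\hat\beta_h(\hat Z)$. Following West (1997), define
$$\hat s_t=\sum_{k=0}^{h-1}\hat Z_{t-k}'\hat D_{h-1-k}\hat u_{t+1},\qquad \hat Q=\frac1T\sum_{t=0}^{T-h}X_t'\hat Z_t,\qquad \hat\Omega=\hat Q'^{-1}\Big(\frac1T\sum_{t=0}^{T-1}\hat s_t\hat s_t'\Big)\hat Q^{-1}.$$

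**Proposition 3.2.** *For fixed $h$ and admissible $\eta$, $\sqrt T(\hat\beta_h^\eta-\beta_h)\to_dN(0,\Omega_h(Z^\eta))$ and $\hat\Omega\to_p\Omega_h(Z^\eta)$.*

Wald tests of non-causality at horizon $h$ thus have their usual $\chi^2$ limits, with no kernel or bandwidth to choose.

## 4. Projection versus recursion

### 4.1. An exact criterion

Consider the monic polynomial
$$d_h(z)=\det\Big(\sum_{k=0}^{h-1}D_{h-1-k}S'z^k\Big).$$
Let $\zeta_1,\dots,\zeta_{\nu_h}$ be its zeros in the open unit disc, counted with multiplicity.

**Proposition 4.1.** *The following hold for either target.*

*(i) $\Omega_h^\star=\Omega_h^{RC}$ if and only if $\nu_h=0$ and the last $K-m$ columns of $D_0,\dots,D_{h-1}$ vanish. The second condition is empty when $m=K$.*

*(ii) If $m=K$, then*
$$\frac{\det\Omega_h^{RC}}{\det\Omega_h^\star}=\prod_{i=1}^n\prod_{j=1}^{\nu_h}\left|\frac{\lambda_i-\zeta_j}{1-\bar\zeta_j\lambda_i}\right|^2 .\tag{4.1}$$
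*For every $w\neq0$, the ratio $w'\Omega_h^{RC}w/w'\Omega_h^\star w$ lies between this product and one.*

*(iii) If $K=1$, then $\Omega_h^\star-\Omega_h^{RC}$ has rank $\min(p,\nu_h)$.*

The mechanism is visible in the reordered score. For $m=K$, the choice $Z_t=R(L)^{-1}X_t$ turns it into the normal equations of the VAR. This choice is a stable filter of past data exactly when $d_h$ has no zero in the closed disc. The proposition shows that no other instrument, linear or nonlinear, can compensate for a zero inside the disc.

Formula (4.1) also locates the singularities of the recursive method. They occur exactly when some $\zeta_j$ equals some $\lambda_i$.

**Corollary 4.2 (Rising responses).** *Let $m=1$, and suppose that $D_k=(\delta_k,0,\dots,0)$ for $k<h$, with $1=\delta_0\le\delta_1\le\dots\le\delta_{h-1}$. Then $\Omega_h^\star=\Omega_h^{RC}$. If the inequalities are strict, $\hat\beta_h^0$ attains this variance.*

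For a single series with a hump-shaped response, projection therefore costs nothing up to the peak. The AR(2) designs of Dufour and Wang include the roots $(0.99,0.8)$. There $\Psi_k>\Psi_{k-1}$ whenever $(0.99/0.8)^k<20$, so the corollary applies for all $h\le15$.

The condition is restrictive at long horizons. For $m=K$ it requires $|\det D_{h-1}|\ge1$, which eventually fails for the point target of a stable VAR.

### 4.2. What the projection equation assumes

**Proposition 4.3.** *Consider the point target with $m=K$, and suppose that $d_h$ has no zero on the unit circle.*

*(i) If $\nu_h=0$, every $B$ sufficiently close to $B_h$ has the following property. Let $\tilde y_t$ be any process adapted to a filtration $\mathcal G_t$, with $\sup_t\mathbb E\|\tilde y_t\|<\infty$ and $\mathbb E[\tilde y_{t+h}|\mathcal G_t]=B\tilde x_t$ for all $t$. Then $\tilde y_t$ is a VAR($p$) with martingale difference errors.*

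*(ii) Consider the square-summable filters with $\tilde\Psi(0)=I$ for which $\tilde y_t=\tilde\Psi(L)u_t$ satisfies $\mathbb E[\tilde y_{t+h}|\mathcal F_t]=B_h\tilde x_t$. They form an affine space of dimension $K\nu_h$. If $\nu_h>0$, it contains invertible filters, arbitrarily close to $\Psi$, that are not autoregressions of any finite order.*

The best system projection thus loses efficiency exactly when its moment restriction admits nearby processes that the VAR excludes. The root counting in the proof is the device used for linear rational expectations models by Blanchard and Kahn (1980) and Whiteman (1983).

## 5. Asymptotic results for integrated data

### 5.1. Projections in levels

The next result needs no knowledge of the number, frequency or order of the unit roots. Let $V=\sum_{t=0}^{T-1}x_tx_t'$.

**Proposition 5.1.** *Suppose that Assumption 2.1 holds, $x_0$ is fixed and all $|\lambda_i|\le1$. Consider the point target with $m=K$ and $h$ fixed. If $d_h$ has no zero in the closed unit disc, then*
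$$(V^{1/2}\otimes I)(\hat\beta_h^0-\hat\beta_h^{RC})\to_p0 .$$
*In particular, $\sqrt T(\hat\beta_h^0-\hat\beta_h^{RC})\to_p0$.*

The scaling by $V^{1/2}$ extends the equivalence to superconsistent directions. For example, $(1-L)(1-aL)y_t=u_t$ with $0<a\le1$ has a strictly rising response, so the proposition applies at every horizon.

### 5.2. Cumulative responses at long horizons

When $y_{1t}$ is a growth rate, the cumulative target with $m=1$ is the change in an integrated level. Define
$$b(\omega)=\Sigma^{1/2}\Psi(e^{i\omega})'S',\qquad f(\omega)=\|b(\omega)\|^2,$$
so that $f/2\pi$ is the spectral density of $y_{1t}$. Put
$$\mu(\omega)=\tfrac12\Big\{f(0)+f(\omega)+\sqrt{(f(0)+f(\omega))^2-4|b(0)'b(\omega)|^2}\Big\},$$
$$\vartheta(z)=\exp\Big\{\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\log\mu(\omega)\,d\omega\Big\},\qquad N=(I-A)^{-1}.$$

**Proposition 5.2.** *For the cumulative target with $m=1$, as $h\to\infty$,*
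$$\Omega_h^{RC}\to\Omega_\infty^{RC}=f(0)N'\Gamma^{-1}N,\qquad \Omega_h^\star\to\Omega_\infty^\star=N'\vartheta(A)'\Gamma^{-1}\vartheta(A)N .$$
*These limits satisfy*
$$\Omega_\infty^{RC}\preceq\Omega_\infty^\star\preceq\Big(1+\frac{\max_\omega f(\omega)}{f(0)}\Big)\Omega_\infty^{RC},\tag{5.1}$$
$$\frac{\det\Omega_\infty^{RC}}{\det\Omega_\infty^\star}=\exp\Big\{-\sum_{j=1}^n\frac1{2\pi}\int_{-\pi}^\pi\frac{1-|\lambda_j|^2}{|e^{i\omega}-\lambda_j|^2}\log\frac{\mu(\omega)}{f(0)}\,d\omega\Big\}.\tag{5.2}$$
*If $K=1$, then $\mu(\omega)=\max\{f(0),f(\omega)\}$, and the two limits coincide if and only if $f(\omega)\le f(0)$ for all $\omega$.*

If the growth rate's spectrum peaks at zero, the factor in (5.1) is two, whatever $K$ and $p$. By contrast, the two-stage variance for the coefficients on $y_t$ is $\Sigma^{-1}\sum_{j<h}D_j\Sigma D_j'$, which grows like $hf(0)\Sigma^{-1}$.

As an example, let the growth rate be an AR(1) with coefficient $a=0.4$. The two-stage variance is $30.2$ at $h=12$ and $96.8$ at $h=36$. The efficient projection and the recursive method both have variance $6.48$ at these horizons. For $a<0$, the limiting relative efficiency (5.2) equals $(1+a)^2$.

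## 6. Efficiency comparisons

Let $\Omega_h^{2S}$ and $\Omega_h^{LS}$ be the variances (3.1) of the two-stage and LS estimators.

**Proposition 6.1.** *Consider the point target with any $m$.*

*(i) At a given horizon, $\Omega_h^{LS}=\Omega_h^\star$ if and only if $e_{t,h}$ is serially uncorrelated. Also, $\Omega_h^{2S}=\Omega_h^\star$ if and only if $\Phi=0$.*

*(ii) As $h\to\infty$, $\Omega_h^{2S}-\Omega_h^\star\to0$ if and only if $\Phi(z)=\phi(z)I_K$ for a scalar polynomial $\phi$.*

*(iii) In that case the difference is $O(\varrho^{2h})$ for every $\varrho>\max_i|\lambda_i|$. If $\phi$ has degree exactly $p$, then $\Omega_h^{2S}\prec\Omega_h^{LS}$ for all large $h$.*

In a scalar autoregression, LS is thus optimal at $h=1$ and the two-stage method is optimal as $h\to\infty$.

This ranking need not carry over to causality coefficients. Take $p=1$, $\Phi=\operatorname{diag}(0,b)$ and $\Sigma=I$, and consider the coefficient of $y_{2t}$ in the first equation. At every horizon LS attains the bound $1-b^2$, while the two-stage variance is one.

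For the coefficients on $y_t$, the comparison has sharp universal limits. Define $\kappa\in[0,1)$ by
$$\kappa^2=1-\lambda_{\min}(\Sigma^{1/2}J'\Gamma^{-1}J\Sigma^{1/2}).$$
When $K=1$, $\kappa=|\Phi_p|$.

**Proposition 6.2.** *For either target, every $h$, and every $w$ that loads only on the coefficients of $y_t$,*
$$(1-\kappa)^2\,w'\Omega_h^{2S}w\le w'\Omega_h^{LS}w\le(1+\kappa)^2\,w'\Omega_h^{2S}w .$$
*For each $\kappa$, neither constant can be improved.*

For ordinary impulse responses, the two-stage method therefore reduces the LS variance by a factor below four, while its possible loss is unbounded.

## 7. Conclusion

A projection at one horizon can be as efficient as the iterated VAR, and the zeros of $d_h$ determine when. Much of the usual variance gap can come from the choice of instrument. For cumulative responses, all of its growth with the horizon does.

The comparisons are within the instrumental-variable class and use conditional homoskedasticity. The limits are pointwise in the parameters, with $T\to\infty$ before $h\to\infty$. We do not claim the uniform coverage near unit roots that motivates lag augmentation. Finite-sample performance also remains to be studied, especially when $\Theta$ has zeros close to the unit circle.

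## A. Appendix: Lemmas

**Lemma A.1 (Filters).** *Let $F,G$ be conformable real matrix power series with absolutely summable coefficients. Let $Z_t$ be as in Section 2.2, with $Q$ possibly singular.*

*(i) $(FG)\langle A\rangle=F\langle A\rangle G\langle A\rangle$. For square $F$, $\det F\langle A\rangle=\prod_i\det F(\lambda_i)$.*

*(ii) If $F^*F\preceq G^*G$ on the unit circle, then $\mathsf M[F(L)Z_t]\preceq\mathsf M[G(L)Z_t]$.*

*(iii) $\mathbb E[x_t\otimes F(L)Z_t]=F\langle A\rangle Q$. If $Q=I$, then $\mathsf M[\mathsf PF(L)Z_t]=\mathcal V(F)$.*

*(iv) The entries of $F(L)y_t$ lie in $\mathcal H_t$ if and only if $F$ is a polynomial of degree less than $p$.*

**Lemma A.2 (Matrix Fejér–Riesz factorization).** *Let $W(z)=\sum_{|k|\le d}W_kz^k$ have real coefficients and be positive semidefinite on the unit circle, with $\det W\not\equiv0$. There is a real polynomial $\Theta$ of degree at most $d$ with $\Theta^*\Theta=W$ on the circle and $\det\Theta\ne0$ in the open disc. It is unique up to a constant orthogonal left factor. Under the normalization $\Theta(0)\succ0$, it is continuous in $W$ for fixed $d$.*

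**Lemma A.3 (Lawton, 1983, Theorem 1).** *If a monic polynomial $q$ has $k\ge2$ nonzero coefficients, the set $\{\omega\in[-\pi,\pi]:|q(e^{i\omega})|\le y\}$ has measure at most $C_ky^{1/(k-1)}$, where $C_k$ depends only on $k$.*

**Lemma A.4 (Non-explosive regressors).** *Suppose that Assumption 2.1 holds, $x_0$ is fixed and all $|\lambda_i|\le1$. Put $\ell_t=x_t'V^{-1}x_t$. There are $c,\gamma>0$ such that:*

*(i) $\lambda_{\min}(V)\ge cT$ with probability tending to one;*

*(ii) $\max_{T/2\le t<T}\ell_t=O_p(T^{-\gamma})$;*

*(iii) $V^{-1/2}\sum_{t=k+1}^{T'}x_{t-1-k}u_t'=O_p(\sqrt{\log T})$ for fixed $k\ge0$ and deterministic $T'\le T$.*

## B. Appendix: Proofs

### B.1. Proposition 3.1

By (3.1) and Lemma A.1(ii), $\Omega_h(Z)=\mathsf M[\Theta(L)Z_t]$. Split $\Theta(L)Z_t$ into its projection on $\mathcal H_t$ and the remainder. Lemma A.1(iii) then gives (3.2). The same split of $R(L)Z_t$ gives $\Omega_h(Z)\succeq\Omega_h^{RC}$.

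For $Z^\eta$, Lemma A.1(iii) gives $\Theta_\eta\langle A\rangle Q=\Gamma\otimes I$, so $Q$ is nonsingular. The entries of $\Theta_\eta(L)Z_t^\eta Q^{-1}=X_tQ^{-1}$ lie in $\mathcal H_t$. Hence
$$\Omega_h^\star\preceq\Omega_h(Z^\eta)\preceq\mathsf M[\Theta_\eta(L)Z_t^\eta Q^{-1}]=\mathcal V(\Theta_\eta).$$
The right side equals $\Omega_h^\star$ at $\eta=0$ and is continuous in $\eta$ by Lemma A.2. Letting $\eta\downarrow0$ also gives $\Omega_h^\star\succeq\Omega_h^{RC}$. Finally, $\Theta\langle A\rangle$ is nonsingular by Lemma A.1(i). ∎

### B.2. Proposition 3.2

Let $G_k$ and $\hat G_k$ be the coefficients of $\Theta_\eta^{-1}$ and $\hat\Theta_\eta^{-1}$. By Lemma A.2, $\hat\Theta_\eta\to_p\Theta_\eta$, and the limit is invertible on a closed disc of radius $1/\tau>1$. Cauchy's estimates give $\|G_k\|\le C\tau^k$ and $\|\hat G_k-G_k\|\le\epsilon_T\tau^k$, with $\epsilon_T\to_p0$. Since
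$$\hat Z_t-Z_t^\eta=\sum_{k\le t}(\hat G_k-G_k)X_{t-k}-\sum_{k>t}G_kX_{t-k},$$
we have $T^{-1}\sum_t\|\hat Z_t-Z_t^\eta\|^4\to_p0$, and hence $\hat Q\to_pQ$. Furthermore,
$$\Big\|T^{-1/2}\sum_t(\hat Z_t-Z_t^\eta)'e_{t,h}\Big\|\le C\epsilon_T\sum_k\tau^k\Big\|T^{-1/2}\sum_{t=k}^{T-h}x_{t-k}e_{t,h}'\Big\|+O_p(T^{-1/2}).$$
Each inner sum is a sum of $h$ martingales. After scaling, its second moment is bounded uniformly in $k$ and $T$. The right side is therefore $o_p(1)$, and the limit law follows from (3.1).

Also $T^{-1}\sum_t\|\hat u_t-u_t\|^4\to_p0$. Hölder's inequality and the ergodic theorem give $T^{-1}\sum_t\hat s_t\hat s_t'\to_p\mathsf M[R(L)Z_t^\eta]$. ∎

### B.3. Proposition 4.1 and Corollary 4.2

The rational function $U=R\Theta^{-1}$ is analytic in the open disc. It satisfies $U^*U=I_m$ at all but finitely many points of the circle, so it has no pole on the circle either.

Apply Lemma A.1 to $U$ and the normalized LS instrument $Z_t^{LS}=x_t'\Gamma^{-1}\otimes I_m$. This gives
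$$\Gamma^{-1}\otimes I_m=\mathsf M[U(L)Z_t^{LS}]=\mathcal V(U)+\mathsf M[(I-\mathsf P)U(L)Z_t^{LS}].$$
Since $R\langle A\rangle=U\langle A\rangle\Theta\langle A\rangle$, it follows that
$$\Omega_h^\star-\Omega_h^{RC}=\Theta\langle A\rangle'\,\mathsf M[(I-\mathsf P)U(L)Z_t^{LS}]\,\Theta\langle A\rangle .\tag{B.1}$$

(i) The difference vanishes if and only if $U_{ab}(L)y_{c,t-j}\in\mathcal H_t$ for all $a,b,c$ and all $0\le j<p$. Taking $j=p-1$ in Lemma A.1(iv) shows that this holds if and only if $U$ is constant.

Suppose that $U$ is constant, and write $\Theta(z)=\sum_k\theta_kz^k$. Then $\Sigma^{1/2}D_{h-1-k}'=U\theta_k$. At $k=h-1$ this reads $\Sigma^{1/2}S'=U\theta_{h-1}$, so $\theta_{h-1}$ is invertible and
$$D_{h-1-k}'=S'\theta_{h-1}^{-1}\theta_k .$$
The stated columns therefore vanish, and $d_h$ is proportional to $\det\Theta$. Hence $\nu_h=0$.

Conversely, under the two conditions, $R=\Sigma^{1/2}S'F$ for a square polynomial $F$ that is invertible in the open disc. By Lemma A.2, $\Theta=(S\Sigma S')^{1/2}F$ up to an orthogonal factor. Thus $U$ is constant.

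(ii) The function $\det U$ is analytic on the closed disc, has modulus one on the circle, and has zeros $\zeta_j$. Therefore
$$\det U(z)=\pm\prod_j\frac{z-\zeta_j}{1-\bar\zeta_jz}.$$
The determinant ratio is $|\det U\langle A\rangle|^2$, and Lemma A.1(i) gives (4.1). The eigenvalues of $(\Omega_h^\star)^{-1}\Omega_h^{RC}$ lie in $[0,1]$, so the smallest is at least their product.

(iii) By (B.1) and Lemma A.1(iv), the null space corresponds to the polynomials $q$ of degree less than $p$ for which $Uq$ is also a polynomial of degree less than $p$. These are $q=q_1\prod_j(1-\bar\zeta_jz)$ with $\deg q_1<p-\nu_h$. The null space thus has dimension $\max(p-\nu_h,0)$.

For the corollary, $d_h(z)=\sum_k\delta_{h-1-k}z^k$ has positive coefficients. By the Eneström–Kakeya theorem, its zeros satisfy $|z|\ge\min_k\delta_k/\delta_{k-1}\ge1$. The last inequality is strict for a strictly rising response, and then $\eta=0$ is admissible. ∎

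### B.4. Proposition 4.3

The case $h=1$ is immediate. For $h\ge2$, the recursion
$$\sum_{k=0}^{h-1}\Psi_{h-1-k}\,g_{j+k}=0,\qquad j\ge0,\tag{B.2}$$
has a companion matrix with characteristic polynomial $d_h$. Its square-summable solutions in $\mathbb R^K$ therefore form a space of dimension $\nu_h$.

(i) The Jacobian of $\Phi\mapsto B_h$ has determinant $\prod_id_h(\lambda_i)\ne0$. By the inverse function theorem, each nearby $B$ is the GIR matrix of a nearby $\tilde\Phi$. For $B$ close enough, the corresponding polynomial $\tilde d_h$ has no zero in the closed disc.

Put $v_t=\tilde y_t-\tilde\Phi\tilde x_{t-1}$. Fix $t$ and let $g_j=\mathbb E[v_{t+1+j}|\mathcal G_t]$. Apply the identity (2.1) at date $t+j$ and condition on $\mathcal G_t$. This shows that $g_j$ solves (B.2) with the responses of $\tilde\Phi$.

The sequence $g_j$ is bounded in $L^1$, and the negative powers of the companion matrix tend to zero. Solving the recursion backwards from $j\to\infty$ gives $g_0=0$, as required.

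(ii) Write $\Phi(z)\tilde\Psi(z)=I+z\sum_jW_jz^j$. This is an affine bijection between the square-summable filters with $\tilde\Psi(0)=I$ and the square-summable sequences $(W_j)$. For $v_t=\Phi(L)\tilde y_t$,
$$\mathbb E[v_{t+1+k}|\mathcal F_t]=\sum_{j\ge0}W_{j+k}u_{t-j}.$$
By (2.1), the forecast restriction holds if and only if each of the $K$ columns of $(W_j)$ solves (B.2). This gives dimension $K\nu_h$.

If $\nu_h>0$, take a nonzero square-summable solution with generating function $g(z)$. It is rational and analytic on the closed disc. Choose $c\in\mathbb R^K$ such that $r(z)=zc'g(z)\not\equiv0$, and set
$$\tilde\Psi_s(z)=\Psi(z)\{I+szg(z)c'\}.$$
For small $s$ this filter is invertible, and $\det\tilde\Psi_s^{-1}=\det\Phi/(1+sr)$.

The nonconstant rational function $r$ takes every value, with at most one exception, at some finite point. Each zero of $\det\Phi$ is a zero of $1+sr$ for at most one $s$. Hence $\det\tilde\Psi_s^{-1}$ has a pole for all but finitely many $s$, and $\tilde\Psi_s^{-1}$ is then not a polynomial. ∎

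### B.5. Proposition 5.1

Lemma A.4 gives $(\hat\Phi-\Phi)V^{1/2}=O_p(\sqrt{\log T})$, so $\hat\Phi$ and $\hat\Sigma$ are consistent. Put $\hat F(z)=\sum_k\hat\Psi_{h-1-k}'z^k$. With probability tending to one, $\hat F$ is invertible on a fixed disc of radius greater than one. The coefficients of its inverse then satisfy $\|\hat G_k\|\le C\tau^k$ with $\tau<1$.

On this event, $\hat\Theta$ is a constant nonsingular matrix times $\hat F$. That constant does not affect the estimator, so we may take $\hat Z_t=\sum_{k=0}^t\hat G_kX_{t-k}$. Write $\mathbf V=V\otimes I$.

*Numerator.* The normal equations of the VAR give
$$\sum_{s=0}^{T-1}\{\hat F(L)\hat Z_s\}'\hat u_{s+1}=\sum_{s=0}^{T-1}X_s'\hat u_{s+1}=0 .$$
Combining this with (2.1) evaluated at $\hat\Phi$, we obtain
$$\sum_{t=0}^{T-h}\hat Z_t'(y_{t+h}-X_t\hat\beta_h^{RC})=-\sum_{t=T-h+1}^{T-1}\sum_{k=0}^{T-1-t}\hat Z_t'\hat\Psi_{h-1-k}\hat u_{t+1+k}=:r_T .$$
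There are $h(h-1)/2$ terms on the right. In each of them,
$$\|\mathbf V^{-1/2}\hat Z_t'\|\le C\sum_{k=0}^t\tau^k\ell_{t-k}^{1/2}=O_p(T^{-\gamma/2}),$$
by Lemma A.4(ii) and $\ell_s\le1$. Also $\|\hat u_{s+1}\|\le\|u_{s+1}\|+\|(\hat\Phi-\Phi)V^{1/2}\|=O_p(\sqrt{\log T})$. Hence $\mathbf V^{-1/2}r_T\to_p0$.

*Denominator.* Write
$$H_T=\mathbf V^{-1/2}\Big(\sum_{t=0}^{T-h}X_t'\hat Z_t\Big)\mathbf V^{-1/2}=\sum_kC_k\otimes\hat G_k,\qquad C_k=V^{-1/2}\sum_{t=k}^{T-h}x_tx_{t-k}'V^{-1/2}.$$
The Cauchy–Schwarz inequality gives $\|C_k\|\le1$, and Lemma A.4(ii) gives $C_0=I+o_p(1)$.

Put $A_T=V^{-1/2}AV^{1/2}$. Substituting $x_t=Ax_{t-1}+Ju_t$ and using Lemma A.4 gives, for fixed $k$,
$$C_{k+1}=A_T\{C_k+o_p(1)\}+o_p(1).$$
The case $k=0$ shows that $\|A_T\|\le1+o_p(1)$. Hence $A_T^jC_k=C_{j+k}+o_p(1)$ for fixed $j$ and $k$. Since $\hat G_k$ decays geometrically,
$$\Big(\sum_{j<h}A_T^j\otimes\hat F_j\Big)H_T=\sum_{j,k}C_{j+k}\otimes\hat F_j\hat G_k+o_p(1)=I+o_p(1).$$
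Thus $H_T^{-1}=O_p(1)$, and
$$\mathbf V^{1/2}(\hat\beta_h^0-\hat\beta_h^{RC})=H_T'^{-1}\mathbf V^{-1/2}r_T\to_p0 .$$
Lemma A.4(i) gives the last assertion. ∎

### B.6. Proposition 5.2

Dominated convergence gives $R\langle A\rangle\to N\otimes b(0)$, which proves the recursive limit. For the bound, we adapt the argument of Boyd (1981) and Lawton (1983) for limits of Mahler measures.

Write $\Psi_{<h}(z)=\sum_{j<h}\Psi_jz^j$. Then
$$(1-z)\sum_{j<h}D_jz^j=S\Psi_{<h}(z)-D_{h-1}z^h.\tag{B.3}$$
Put $F_h(\omega)=|(1-e^{i\omega})\Theta(e^{i\omega})|^2$ and $F(\omega,\varphi)=\|b(\omega)-e^{i\varphi}b(0)\|^2$. By (B.3),
$$F_h(\omega)=F(\omega,h\omega)+o(1)\quad\text{uniformly in }\omega .$$

*The phase average.* Let $g=|b(0)'b(\omega)|$. Then $\mu+g^2/\mu=f(0)+f(\omega)$ and $g\le\mu$. For a suitable phase $\varphi_0$, it follows that $F=\mu\,|1-(g/\mu)e^{i(\varphi-\varphi_0)}|^2$. Jensen's formula gives
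$$\frac1{2\pi}\int_{-\pi}^\pi\log F(\omega,\varphi)\,d\varphi=\log\mu(\omega).\tag{B.4}$$
By the Cauchy–Schwarz inequality,
$$0<\max\{f(0),f(\omega)\}\le\mu(\omega)\le f(0)+f(\omega),\tag{B.5}$$
and $\mu$ equals the maximum when $K=1$.

*Uniform integrability.* The product $\Psi_{<h}(z)\Phi(z)$ equals $I$ minus $z^h$ times a polynomial of degree less than $p$. Multiply (B.3) on the right by $\Phi(z)$. The first entry of the result is $1-z^hq_h(z)$ with $\deg q_h\le p$. Hence, on the circle,
$$F_h\ge c\,|1-z^hq_h(z)|^2$$
for some $c>0$ independent of $h$.

Reversing the coefficients of $1-z^hq_h(z)$ gives a monic polynomial with the same modulus on the circle and at most $p+2$ nonzero coefficients. By Lemma A.3, the set $\{F_h\le y\}$ has measure at most $Cy^{1/(2p+2)}$ for small $y$, uniformly in $h$. The $F_h$ are also uniformly bounded above, so the functions $\log F_h$ are uniformly integrable.

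*Passage to the limit.* For any continuous $G$ on the torus,
$$\int G(\omega,h\omega)\,d\omega\to\frac1{2\pi}\iint G(\omega,\varphi)\,d\varphi\,d\omega .$$
This is immediate for trigonometric polynomials and follows in general by uniform approximation. Apply it to $G=\chi(\omega)\log\max(F,\epsilon)$, with $\chi$ continuous and periodic, and then let $\epsilon\downarrow0$. Uniform integrability and (B.4) give
$$\int\chi\log F_h\,d\omega\to\int\chi\log\mu\,d\omega .$$

The polynomial $(1-z)\Theta(z)$ has no zero in the open disc and is positive at zero. It is therefore given by the formula for $\vartheta$ with $F_h$ in place of $\mu$, and so it converges pointwise to $\vartheta$ in the disc. These polynomials are uniformly bounded there, so their Taylor coefficients are bounded and converge. As $A$ is stable, $(I-A)\Theta(A)\to\vartheta(A)$. This proves the limit of $\Omega_h^\star$.

*Consequences.* The matrix $\tilde A=\Gamma^{-1/2}A\Gamma^{1/2}$ is a contraction, because $\Gamma=A\Gamma A'+J\Sigma J'$. Von Neumann's inequality gives $\|\vartheta(\tilde A)\|^2\le\sup_{|z|<1}|\vartheta(z)|^2\le\max\mu$. Together with (B.5) and Proposition 3.1, this proves (5.1).

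The determinant ratio is $\prod_jf(0)/|\vartheta(\lambda_j)|^2$, which is (5.2). The two limits are ordered and positive definite, so they coincide exactly when this ratio is one. By (B.5), that means $\mu\equiv f(0)$. ∎

### B.7. Proposition 6.1

(i) By (3.2) and Lemma A.1(iv), LS attains the bound if and only if $\Theta$ is constant. This is equivalent to constancy of $R^*R$, which is $2\pi$ times the spectral density of $e_{t,h}$.

The two-stage instrument attains the bound if and only if $\Theta_{ab}(L)u_{c,t-j}\in\mathcal H_t$ for all $a,b,c$ and $0\le j<p$. Since $u_t=\Phi(L)y_t$, this is equivalent to
$$\Theta_{ab}(z)\Phi(z)\ \text{ is constant for all }a,b.\tag{B.6}$$
Choose an entry with $\Theta_{ab}(0)\ne0$. Then (B.6) forces $\Phi(z)=\{\Theta_{ab}(0)/\Theta_{ab}(z)\}I$. When $\Theta$ is a polynomial, this requires $\Phi(z)=I$. Conversely, if $\Phi(z)=I$, then $\Theta$ is constant and (B.6) holds.

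(ii) On the circle, $R^*R$ converges uniformly to $W_\infty=S\Psi\Sigma\Psi^*S'\succ0$. Apply Lemma A.2 to $|\det\Phi|^2W_\infty$ and divide the factor by $\det\Phi$. This gives a factor $\bar\Theta$ of $W_\infty$ that is analytic and invertible on the closed disc.

The argument of B.1 applies to $\bar\Omega(Z)=\mathsf M[\bar\Theta(L)Z_t]$, whose minimum is $\mathcal V(\bar\Theta)$. By Lemma A.1(ii), there are $\epsilon_h\to0$ such that
$$(1-\epsilon_h)\bar\Omega(Z)\preceq\Omega_h(Z)\preceq(1+\epsilon_h)\bar\Omega(Z)$$
for all normalized $Z$. Hence $\Omega_h^\star\to\mathcal V(\bar\Theta)$.

The two-stage gap therefore vanishes in the limit if and only if (B.6) holds for $\bar\Theta$. As in (i), this forces $\Phi(z)=\phi(z)I$. Conversely, in that case we may take $\bar\Theta=(S\Sigma S')^{1/2}/\phi$, which satisfies (B.6).

(iii) Let $1/\phi=\sum_k\psi_kz^k$. For large $h$, the partial sum $\sum_{k<h}\psi_kz^k$ has no zero in the closed disc, so $\Theta=(S\Sigma S')^{1/2}\sum_{k<h}\psi_kz^k$. For the normalized two-stage instrument, (3.2) gives
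$$\Omega_h^{2S}-\Omega_h^\star=\mathsf M[(I-\mathsf P)(\Theta-\bar\Theta)(L)Z_t]=O(\varrho^{2h}).$$

For $w\ne0$, we have $Z_t^{LS}w=q(L)y_t$ with $q\ne0$ of degree less than $p$. If $\deg\phi=p$, then $q/\phi$ is not a polynomial. By Lemma A.1(iv), the limiting LS gap is positive in every direction, which gives the strict ranking. ∎

### B.8. Proposition 6.2

Write $w=\operatorname{vec}(WJ')$ with $W$ of size $m\times K$. The normalized instruments satisfy
$$Z_t^{LS}w=WJ'\Gamma^{-1}x_t,\qquad Z_t^{2S}w=W\Sigma^{-1}u_t .$$
Let $G=\Gamma^{-1/2}J\Sigma^{1/2}$, so that $GG'=I-\tilde A\tilde A'$, and put $H(z)=G'(I-z\tilde A)^{-1}G$. By (3.1),
$$w'\Omega_h^{LS}w=\frac1{2\pi}\int_{-\pi}^\pi\big\|R(e^{i\omega})W\Sigma^{-1/2}H(e^{i\omega})\big\|_F^2\,d\omega .$$
The two-stage variance is the same integral with $H=I$. It therefore suffices to show that $\|H-I\|\le\kappa$ on the circle. This is a form of the Levinson–Whittle recursion, which we verify directly.

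For $a\in\mathbb C^K$ and $|z|=1$, let $v=(I-\bar z\tilde A')^{-1}Ga$. Then $H^*a=G'v$ and $\bar z\tilde A'v=v-Ga$. Consequently,
$$\|G'v\|^2=\|v\|^2-\|v-Ga\|^2=2\operatorname{Re}(v^*Ga)-\|Ga\|^2 .$$
It follows that $\|H^*a-a\|^2=\|a\|^2-\|Ga\|^2\le\kappa^2\|a\|^2$.

For sharpness, take $K=p=2$, $\Sigma=I$ and
$$y_{1t}=\rho y_{1,t-1}+u_{1t},\qquad y_{2t}=by_{2,t-2}+u_{2t}.$$
Then $\kappa=|b|$, and $H$ is diagonal with $H_{22}(z)=(1-b^2)/(1-bz^2)$. For the coefficient of $y_{2t}$ in the first point-target equation, the variance ratio is the average of $|H_{22}|^2$ with weight $|\sum_{k<h}\rho^kz^k|^2$. As $h\to\infty$ and then $\rho\uparrow1$, this average tends to $H_{22}(1)^2=(1+b)^2$. Take $b=\pm\kappa$. ∎

### B.9. Lemmas A.1, A.2 and A.4

*Lemma A.1.* Part (i) follows from the Kronecker product rule and a Schur triangularization of $A$. Part (ii) follows from the spectral representation of $Z_tw$ for each fixed vector $w$.

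For (iii), $\mathbb E[x_t|\mathcal F_{t-k}]=A^kx_{t-k}$ gives $\mathbb E[x_t\otimes F_kZ_{t-k}]=(A^k\otimes F_k)Q$. Sum over $k$ and use $\mathsf PW=(x_t'\Gamma^{-1}\otimes I)\mathbb E[x_t\otimes W]$.

Part (iv) holds because the spectral density of $y_t$ is positive definite, so that $F(L)y_t$ determines $F$. ∎

*Lemma A.2.* Existence and uniqueness are the classical factorization theorem for moving averages (Hannan, 1970). For continuity, let $W^{(j)}\to W$. The coefficients of the factors are bounded, since their squared Frobenius norms sum to $\operatorname{tr}W_0^{(j)}$.

Any limit point factors $W$, so its determinant is not identically zero. By Hurwitz's theorem, that determinant has no zero in the open disc. The limit point also satisfies the normalization, and uniqueness identifies it. ∎

*Lemma A.4.* The devices used here come from Lai and Wei (1982, 1983). For $l\ge1$, let $z^n+\sum_{i=1}^nc_{i,l}z^{n-i}$ be the characteristic polynomial of $A^l$. Then $|c_{i,l}|\le2^n$. Put $c_{0,l}=1$. By the Cayley–Hamilton theorem, for $t\ge nl$,
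$$w_{t,l}:=\sum_{i=0}^nc_{i,l}x_{t-il}=\sum_{j<nl}\Big(\sum_{i:\,il\le j}c_{i,l}A^{j-il}J\Big)u_{t-j}.\tag{B.7}$$

(i) If $v'w_{t,1}=0$ almost surely, induction on $j$ gives $v'A^jJ=0$ for all $j<n$. Since $(J,AJ,\dots,A^{p-1}J)$ is nonsingular, $v=0$. Thus $\mathbb E[w_{t,1}w_{t,1}']\succ0$. Also $\sum_{t=n}^{T-1}w_{t,1}w_{t,1}'\preceq CV$, and the ergodic theorem gives the claim.

(ii) Since $\|A^j\|\le C(1+j)^{n-1}$, equation (B.7) yields
$$\ell_t\le C\sum_{i=1}^n\ell_{t-il}+Cl^{2n}\max_{1\le s\le T}\|u_s\|^2/\lambda_{\min}(V).$$
Average over $1\le l\le M$, where $M=\lceil T^{1/(8n)}\rceil$. We have $\sum_s\ell_s=n$, and the fourth moment gives $\max_s\|u_s\|^2=O_p(T^{1/2})$. Therefore
$$\max_{T/2\le t<T}\ell_t\le C/M+O_p(M^{2n}T^{-1/2})=O_p(T^{-1/(8n)}).$$

(iii) Put $\xi_s=x_{s-1-k}$ and
$$V_t=I+\sum_{s=k+1}^t\xi_s\xi_s',\qquad M_t=\sum_{s=k+1}^t\xi_su_s',\qquad q_t=\operatorname{tr}(M_t'V_t^{-1}M_t).$$
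The matrix $V_t$ is $\mathcal F_{t-1}$-measurable and increasing in $t$. Hence
$$\mathbb E[q_t|\mathcal F_{t-1}]\le q_{t-1}+\operatorname{tr}(\Sigma)\,\xi_t'V_t^{-1}\xi_t\le q_{t-1}+\operatorname{tr}(\Sigma)\log\frac{\det V_t}{\det V_{t-1}} .$$
Summing gives $\mathbb Eq_{T'}\le\operatorname{tr}(\Sigma)\,\mathbb E\log\det V_{T'}$. This is $O(\log T)$ by Jensen's inequality, because $\mathbb E\operatorname{tr}V$ grows polynomially. Finally, $V_{T'}\preceq I+V\preceq2V$ with probability tending to one, by (i). ∎
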